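# How Long Does Entropy Resampling Keep Every Component?

Claude

*Autonomous unpublished manuscript*

## Abstract

A particle method with local moves can sample a disconnected feasible set only while every component holds a particle. MASEM, introduced by Braun, Burghoff and Toussaint, balances $N$ particles on a $p$-dimensional manifold by resampling according to the $\tau$-th power of their $k$-nearest-neighbor distances. Its mean-field map contracts for all $0<\tau<2p$ and never empties a component. We ask how many iterations the particle system runs before it does, and find two phase transitions. For fixed $k$, this lifetime is exponential in $N$ if $\tau\le p$, equals $\exp((\mathcal I+o(1))N^{p/\tau})$ if $p<\tau<2p$, and is at most logarithmic if $\tau>2p$. The first transition is caused by cascades of holes in the sample. We identify $\mathcal I$ through a control problem that depends on the corners of the manifold. We also show that capping the distances at twice their median gives an exponential lifetime at every temperature.

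## 1 Introduction

Feasible sets defined by constraints often have several connected components, between which local samplers cannot move. MASEM [1] transfers mass between components by duplicating isolated particles. A temperature $\tau$ sets the strength of this preference. For $\tau<p$, the mean-field dynamics converge geometrically to the uniform distribution [1].

With finitely many particles, resampling eventually leaves some component empty, and that loss is permanent. We call the time of the first loss the *lifetime* $T$. It limits how long the sampler can be run, however accurate its earlier iterations were.

Classical results for resampled populations suggest that $T$ is exponential in $N$ whenever the mean-field equilibrium is stable [6, 7]. For MASEM this is false. For example, $\tau=p/2$ and $\tau=3p/2$ have the same mean-field contraction rate, but $\log T$ has order $N$ in the first case and $N^{2/3}$ in the second. For fixed $k$ and exact mixing within components, we obtain the following picture.

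| Temperature | Mean-field map | Lifetime |
|---|---|---|
| $0<\tau\le p$ | contracts | $\exp(\Theta(N))$ |
| $p<\tau<2p$ | contracts | $\exp((\mathcal I+o(1))N^{p/\tau})$ |
| $\tau>2p$ | expands | at most $(1+o(1))\dfrac{\log N}{2\log(\tau/p-1)}$ |

This paper makes four contributions:

- We determine the order of $\log T$ for all $\tau<2p$ and all $k=o(N)$, without assuming exact mixing (Theorem 1).
- We identify the constant $\mathcal I$ in the intermediate regime (Theorem 2).
- We give sharp collapse times for $\tau>2p$ (Theorem 3).
- We restore an exponential lifetime by a cap that requires no knowledge of $p$ (Proposition 2).

## 2 Related Work

**Entropy-Based Resampling.** Reweighting by a negative power of an estimated density appears in Skew-Fit [3]. Braun et al. [1] use nearest-neighbor weights for constrained sampling. They estimate the one-step probability of component loss by inserting mean-field weights into a binomial formula, and leave the finite-particle analysis open. Zabolotnii [2] discusses how noise in the weights limits the safe temperature, but states no theorem about it. We are not aware of earlier asymptotics for the lifetime.

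**Extinction and Exit Times.** Mode loss under neutral resampling is studied in [4, 5]. Morrow and Sawyer [6] and Klebaner and Zeitouni [7] treat exit from a stable state in population models by the Freidlin–Wentzell method, which also guides our proof of Theorem 2. Imkeller, Pavlyukevich and Wetzel [8] obtain stretched-exponential exit times under noise with Weibull tails. There a single large jump causes the exit. Here a one-step loss has the wrong exponent (Section 5.2).

**Nearest-Neighbor Sums.** The overlap and variance arguments we use are standard [10, 11], as is the law of large numbers on manifolds [12]. The closest work is by Hirsch and Willhalm [9]. For Poisson points in Euclidean space and powers above the dimension, they show that large sums of edge lengths arise from a small condensate, with a rate given by a geometric optimization problem. Our Lemma 2 is an analogue for manifolds with corners and borrows their split into condensate and bulk. Their result concerns a single sample, whereas our theorems concern the iterated dynamics.

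## 3 Preliminaries & Notation

Let $\Sigma=\{x\in\mathbb R^d: h(x)=0,\ g(x)\le0\}$ be bounded, with $C^1$ constraints whose active gradients are linearly independent. It is a compact manifold with corners, of dimension $p\ge1$. Its components are $\Sigma_1,\dots,\Sigma_C$, with $C\ge2$.

Write $\mu$ for $p$-dimensional Hausdorff measure, $\sigma_c=\mu(\Sigma_c)$, and $u_c$ for the uniform law on $\Sigma_c$. The target proportions are $\alpha_c^*=\sigma_c/\mu(\Sigma)$. Balls are open and Euclidean, $V_p$ is the volume of the unit ball of $\mathbb R^p$, and
$$\beta=\tau/p .$$
The letters $A,b$ denote positive constants that may change from line to line. They never depend on $N$, and depend on $k$ only where $k$ is declared fixed.

By the inverse function theorem, near each $x\in\Sigma$ there is an ambient $C^1$ chart, with derivative the identity at $x$, that carries $\Sigma$ to its tangent cone $\mathcal T_x$. This cone is convex and $p$-dimensional. Compactness gives
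$$br^p\le u_c(B(x,r))\le Ar^p\qquad(x\in\Sigma_c,\ 0<r\le\operatorname{diam}\Sigma).\tag{1}$$

One iteration of MASEM has three steps:

1. Compute the distance $\varepsilon_i$ from particle $i$ to its $k$-th nearest neighbor, which we call its *radius*.
2. Draw $N$ ancestors independently, with probabilities proportional to $\varepsilon_i^\tau$.
3. Move each copy independently with a kernel $K$, which includes all rejuvenation steps.

> **Assumption 1 (Mixing).** There is a constant $\Lambda\ge1$ with $\Lambda^{-1}u_c\le K(x,\cdot)\le\Lambda u_c$ for all $c$ and $x\in\Sigma_c$.

We assume this throughout. Mixing is *exact* if $\Lambda=1$, which is the idealization analyzed in [1].

At time $t$, let $n_{t,c}=N\alpha_{t,c}$ count the particles in $\Sigma_c$. Let $W_{t,c}$ be the sum of their weights $\varepsilon_i^\tau$, and put $\pi_{t,c}=W_{t,c}/\sum_jW_{t,j}$. Then $n_{t+1}$ is multinomial with parameters $(N,\pi_t)$, and
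$$T=\min\{t: n_{t,c}=0\text{ for some }c\}.$$

The initial counts are prescribed, and the initial particles are independent and uniform in their components. Let $\Delta_\theta$ be the set of probability vectors with all entries at least $\theta$. The start is *balanced* if $\alpha_0\in\Delta_\theta$ for some $\theta>0$ independent of $N$.

## 4 Component Loss via Hole Cascades

The mean-field map of [1] sends $\alpha$ to the probability vector proportional to $(\sigma_c^\beta\alpha_c^{1-\beta})_c$. It multiplies
$$R(\alpha)=\max_c\log\frac{\alpha_c}{\alpha_c^*}-\min_c\log\frac{\alpha_c}{\alpha_c^*}$$
by exactly $|1-\beta|$. Its stability therefore does not change at $\beta=1$.

Informally, what changes is the price of a *hole*, a nearly empty region that would normally contain $L$ particles. For fixed $k$, a hole has probability about $e^{-L}$, and a particle inside it has about $L^\beta$ times the usual weight. If $\beta>1$, a hole with $L\approx N^{1/\beta}\ll N$ competes with the whole population.

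One such hole does not empty a component. However, if one component holds a fraction $x$ of the particles, a hole in it with $L$ of order $x^{1-1/\beta}N^{1/\beta}$ pushes another component below $x/2$. The next hole can then form there. The costs of these successive overcorrections form a convergent geometric series.

We now define the exact cost, for fixed $k$ and $1<\beta<2$. A *$k$-packing* is a finite family of balls $B(y_i,r_i)$, each containing at most $k$ of the centers, counted with multiplicity. Nearest-neighbor balls always form a $k$-packing. Set
$$a=\frac{\Gamma(k+\beta)}{\Gamma(k)V_p^\beta},\qquad 
H_c=\sup_{x\in\Sigma_c}\ \sup\frac{\sum_i r_i^\tau}{\mu\big(\mathcal T_x\cap\bigcup_iB(y_i,r_i)\big)^\beta},$$
where the inner supremum runs over $k$-packings centered in $\mathcal T_x$. The sharpest corner of $\Sigma_c$ is measured by $\omega_c=\inf_{x\in\Sigma_c}\mu(\mathcal T_x\cap B(0,1))>0$. Appendix A.1 shows that, for some $D=D(d)$,
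$$k\,\omega_c^{-\beta}\le H_c\le(Dk/\omega_c)^\beta.\tag{2}$$

A *control* is a vector $\lambda\in[0,\infty)^C$, with cost $|\lambda|=\sum_c\lambda_c$. It acts on positive probability vectors by
$$\Phi(\alpha,\lambda)_c\ \propto\ (\sigma_c/\alpha_c)^\beta\,\big(a\alpha_c+H_c\lambda_c^\beta\big).\tag{3}$$
The control $\lambda=0$ gives the mean-field map. Let $\mathcal I_\theta$ be the infimum of the total cost of finite control sequences that lead from $\alpha^*$ out of $\Delta_\theta$. Define
$$\mathcal I=\lim_{\theta\downarrow0}\mathcal I_\theta=\sup_{\theta>0}\mathcal I_\theta .$$

## 5 Theoretical Analysis

We first bound the weights in one component and then turn to the dynamics. Complete proofs are given in Appendix A.

### 5.1 Preliminaries

Given the past and the current counts, the samples in different components are independent. The $n$ particles in $\Sigma_c$ are i.i.d. from a law $\nu$ with $\Lambda^{-1}u_c\le\nu\le\Lambda u_c$.

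The next two lemmas concern such a sample, with $n>k$, and its *internal* radii, which ignore the other components. We rank them as $\varepsilon_{(1)}\ge\dots\ge\varepsilon_{(n)}$ and write $\bar W=\sum_i\varepsilon_i^\tau$.

> **Lemma 1 (Tails of the radii).**
>
> (a) For each $\eta>0$ there is $b_\eta>0$ such that, with probability at least $1-e^{-n}$, all but $\eta n$ radii satisfy $\varepsilon_i^p\ge b_\eta k/n$.
>
> (b) For $L\ge0$, with probability at least $1-e^{-L}$,
> $$n\varepsilon_{(m)}^p\le A\Big(\frac{L}{\lceil m/k\rceil}+k+\log\frac{en}{m}\Big)\quad\text{for all }m.\tag{4}$$
> If $\beta>1$, this implies $\bar W\le A\big(k^\beta n^{1-\beta}+k(L/n)^\beta\big)$.
>
> (c) If $k\le L\le bn$, then with probability at least $e^{-AL}$, at least $k$ radii satisfy $\varepsilon_i^p\ge L/n$.

Let $\delta>0$ be the least distance between components. A true radius lies between $\min(\varepsilon_i,\delta)$ and the internal radius $\varepsilon_i$. Taking $b,b_\eta\le\delta^p$, the events in Lemma 1 therefore give the same bounds for the true radii. For fixed $k$ and large $n$, part (b) shows that the two kinds of radii agree except with probability $e^{-bn}$.

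> **Lemma 2 (Price of excess weight).** Let $k$ be fixed, $\beta>1$ and $\nu=u_c$. Put $Y_n=\bar W/(\sigma_c^\beta n^{1-\beta})$. For each $y>0$, $\mathbb P(Y_n<a-y)$ decays exponentially in $n$, and
> $$n^{-1/\beta}\log\mathbb P(Y_n>a+y)\longrightarrow-(y/H_c)^{1/\beta}.$$
> The convergence is locally uniform in $y$.

*Proof sketch.* The bulk of the radii concentrates, and (4) confines the excess to boundedly many balls. The cost is the volume of their union. ∎

### 5.2 Lifetime Guarantees

Define the scale
$$\ell=\begin{cases}N,&0<\beta\le1,\\ k\,(N/k)^{1/\beta},&1<\beta<2.\end{cases}$$

> **Proposition 1 (Cascade).** Let $1<\beta<2$, $k=o(N)$ and $0<\theta\le1$. Given any history with $\min_c\pi_{t,c}\le\theta$, the probability that $T\le t+A\log(N/k)$ is at least
> $$\exp\big(-(A\theta^{1-1/\beta}+o(1))\,\ell\big),$$
> uniformly in the history, with $A$ independent of $\theta$.

*Proof sketch.* Repeatedly place a hole in the component that received the least weight. Each hole halves the smallest weight fraction. ∎

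> **Theorem 1 (Order of the lifetime).** Let $0<\tau<2p$ and $1\le k=o(N)$. From a balanced start, there are constants $A,b>0$ with
> $$\mathbb P\big(e^{b\ell}\le T\le e^{A\ell}\big)\to1 .$$

*Proof sketch.* Outside an event of probability $e^{-b\ell}$, an iteration preserves $\Delta_\theta$ for small $\theta$. The cascade gives the matching bound when $\beta>1$. ∎

Increasing $k$ thus improves the order of $\log T$ when $p<\tau<2p$, but not when $\tau\le p$. This is consistent with the experiments of [1], where temperatures above $p$ perform poorly and larger $k$ partly compensates.

> **Theorem 2 (Exact exponent).** Let $p<\tau<2p$, let $k$ be fixed, and let mixing be exact. Then $0<\mathcal I<\infty$, and from a balanced start
> $$N^{-p/\tau}\log T\to\mathcal I\ \text{ in probability},\qquad N^{-p/\tau}\log\mathbb ET\to\mathcal I .$$

*Proof sketch.* By Lemma 2, leaving $\Delta_\theta$ costs $\mathcal I_\theta$. By Proposition 1, the remaining cost of emptying a component vanishes as $\theta\to0$. ∎

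Substituting $\lambda_c=H_c^{-1/\beta}\lambda_c'$ in (3) and using (2) gives
$$b\min_c\omega_c\le\mathcal I\le A\max_c\omega_c,$$
with constants depending only on $d,p,k,\tau,\alpha^*$. A sharp corner in each component therefore makes $\mathcal I$ small, however little volume the corners contain.

> **Theorem 3 (Collapse).** Let $\tau>2p$, let $k$ be fixed, and let mixing be exact. Put $\gamma=\beta-1$.
>
> (i) If $\alpha_0$ converges to a positive vector other than $\alpha^*$, then $T=\log\log N/\log\gamma+O_{\mathbb P}(1)$.
>
> (ii) From every sequence of starts, $T\le(1+o_{\mathbb P}(1))\log N/(2\log\gamma)$. Equality holds for some sequence of starts converging to $\alpha^*$.

*Proof sketch.* The imbalance grows by a factor $\gamma$ per step. Noise supplies an initial imbalance of order $N^{-1/2}$, and loss occurs when $R$ reaches order $\log N$. ∎

> **Proposition 2 (Capped weights).** Let $\bar\varepsilon$ be the $\lceil N/2\rceil$-th smallest radius, and use the weights $\min(\varepsilon_i,2\bar\varepsilon)^\tau$. For every $\tau>0$, every $k=o(N)$ and every balanced start, there is $b>0$ with $\mathbb P(T\ge e^{bN})\to1$.

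**One-step estimates.** For fixed $k$, estimates of the loss probability in a single step can mislead in two ways.

First, let $1<\beta<2$ and take a balanced state. Lemma 1(a,b) with $L=N^{2/(1+\beta)}$ gives $N\pi_c\ge bN^2/L^\beta=bL$ for all $c$, except with probability $O(e^{-L})$. An immediate loss thus has probability at most $\exp(-bN^{2/(1+\beta)})$. Since $2/(1+\beta)>1/\beta$, this is far below the true rate of loss.

Second, the mean-field estimate $O(\exp(-N^\beta))$ of [1] does not extend to all occupied components when $k$ is fixed. Suppose a component has exactly $k+1$ particles. By (1), they all lie within $N^{-1/p}$ of the first with probability at least $bN^{-k}$. Their weight is then $O(N^{-\beta})$, while by Lemma 1(a) the total is at least $bN^{1-\beta}$ with high probability. Hence $\pi_c=O(1/N)$, and the component is lost in one step with probability at least $bN^{-k}$.

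## 6 Conclusion & Future Work

**Summary.** The lifetime of MASEM has phase transitions at $\tau=p$ and $\tau=2p$. Between them the mean field is stable, but cascades of holes reduce the lifetime to a stretched exponential. A cap based on the median removes both transitions.

**Limitations.** The lifetime of the uncapped algorithm at the single value $\tau=2p$ is not determined here. The constant $\mathcal I$ is variational rather than in closed form. All results are asymptotic in $N$, and we report no experiments. We treat multinomial resampling with the $k$-th radius, whereas the implementation of [1] averages several radii. Proposition 2 guarantees survival, not convergence.

**Future Work.** At $\tau=2p$ the mean-field map is an involution, so boundary and curvature corrections may decide the lifetime. It would also be useful to treat kernels whose steps shrink with $N$.

## A Formal Lemmas and Proofs

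### A.1 Overlap

> **Lemma 3 (Stone's cone argument [10]).** There is $D=D(d)$ such that no point lies in more than $Dk$ balls of a $k$-packing.

*Proof.* Cover $\mathbb R^d$ by $D$ cones with apex $y$ and angular diameter at most $60^\circ$. In one cone, consider the centers whose balls contain $y$, and let $y_i$ be the farthest from $y$. All of them lie within distance $|y_i-y|<r_i$ of $y_i$, so there are at most $k$. ∎

We use three consequences. First, by (1), the true radii of any configuration satisfy
$$\sum_{i\le N}\varepsilon_i^p\le Ak.\tag{5}$$
Second, adding a point to a sample changes only the radii whose balls contain it, hence at most $Dk$ of them.

Third, we obtain (2). For $y\in\mathcal T_x$ we have $y+\mathcal T_x\subset\mathcal T_x$, so $\mu(\mathcal T_x\cap B(y,r))\ge\omega_cr^p$. Lemma 3 and $\sum r_i^\tau\le(\sum r_i^p)^\beta$ give the upper bound. Taking $k$ equal balls at the apex gives the lower bound.

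### A.2 Proof of Lemma 1

The law $\nu$ satisfies (1), with constants depending on $\Lambda$.

**(a)** Let $r^p=b_\eta k/n$. Call $x_i$ *crowded* if at least $k/2$ of $x_1,\dots,x_{i-1}$ lie within distance $4r$ of it. By Markov's inequality, this has probability at most $Ab_\eta$ given the earlier points. For small $b_\eta$, the probability of at least $\eta n/2$ crowded points is therefore at most $2^n(Ab_\eta)^{\eta n/2}\le e^{-n}$.

Choose a maximal $2r$-separated subset of the points with $\varepsilon_i<r$. Assign every sample point at distance less than $2r$ from this subset to a nearest member. The resulting cells cover all points with $\varepsilon_i<r$. Each cell has diameter less than $4r$ and contains at least $k+1$ points. All but its first $\lceil k/2\rceil$ points are crowded, which is at least half of the cell. Hence the number of radii below $r$ is at most twice the number of crowded points.

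**(b)** Let $m\le n/2$ and $j=\lceil m/k\rceil$. If $\varepsilon_{(m)}\ge r$, greedy selection gives $j$ sample points at mutual distances at least $r$, each with radius at least $r$. Their balls of radius $r/2$ are disjoint, have total $\nu$-mass at least $jbr^p$, and contain at most $jk$ sample points.

Take a union bound over the $j$ indices and condition on their positions. For $X\sim\mathrm{Bin}(n-j,v)$ we have $\mathbb E2^{-X}\le e^{-nv/4}$. The probability that such points exist is therefore at most
$$(en/j)^j\,2^{jk}\exp(-njbr^p/4).$$
This is at most $e^{-L-j}$ when $nbr^p/4=L/j+k+1+\log(en/j)$.

Sum over $j$ and use $\log(en/j)\le\log(en/m)+k$. This proves (4) for $m\le n/2$. The other ranks follow by monotonicity after increasing $A$. The bound on $\bar W$ follows from $\sum_m\lceil m/k\rceil^{-\beta}\le Ak$ and $\sum_m\log^\beta(en/m)\le An$.

**(c)** Fix $x\in\Sigma_c$ and let $r^p=L/n$. Suppose exactly $k$ points fall in $B(x,r)$ and all others avoid $B(x,2r)$. Each of these $k$ points then has radius at least $r$. This event has probability at least
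$$\binom nk(bL/n)^k(1-AL/n)^n\ge(bL/k)^ke^{-2AL}\ge e^{-A'L}.\qquad∎$$

### A.3 Proof of Lemma 2

Fix a small $\eta>0$.

**Step 1: The bulk.** We have $Y_n=\frac1n\sum_i(n\varepsilon_i^p/\sigma_c)^\beta$. Define
$$Y_n^Q=\frac1n\sum_i\min(n\varepsilon_i^p/\sigma_c,\,Q)^\beta .$$
For almost every $x\in\Sigma_c$, $u_c(B(x,r))\sim V_pr^p/\sigma_c$ as $r\to0$. Hence $nV_p\varepsilon_1^p/\sigma_c$ converges in law to $\mathrm{Gamma}(k,1)$, and $\lim_{Q}\lim_n\mathbb EY_n^Q=a$.

Replacing one point changes at most $2Dk+1$ summands. For each sufficiently large $Q$, McDiarmid's inequality gives, for large $n$,
$$\mathbb P(|Y_n^Q-a|>\eta)\le e^{-bn}.\tag{6}$$
Since $Y_n\ge Y_n^Q$, this proves the claim on the lower tail.

**Step 2: Small packings.** Write $U$ for the union of a packing. We claim two facts.

- For fixed $M$, every $k$-packing of at most $M$ sufficiently small balls centered in $\Sigma_c$ satisfies
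$$\textstyle\sum_i r_i^\tau\le(1+\eta)H_c\,(\sigma_cu_c(U))^\beta.\tag{7}$$
- There is $M$ such that, for every small $v>0$, some $k$-packing of $M$ balls centered in $\Sigma_c$ satisfies
$$\textstyle r_i^p\asymp v,\qquad u_c(U)\le v,\qquad\sum_ir_i^\tau\ge(1-\eta)H_c(\sigma_cv)^\beta.\tag{8}$$

On small neighborhoods, the charts of Section 3 are $(1+\eta')$-bi-Lipschitz, with $\eta'$ as small as we like. Map the centers of a packing by such a chart or its inverse, and divide the radii by $1+\eta'$. Each new ball lies in the image of the old one. The result is thus a $k$-packing, and the volume it covers has grown by at most $(1+\eta')^p$.

Applying this to a rescaled, nearly optimal packing in a tangent cone gives (8). For (7), split $U$ into its connected pieces. By compactness, each piece lies in one such chart once the radii are small. Apply the definition of $H_c$ to each piece and add, using $\sum v_j^\beta\le(\sum v_j)^\beta$.

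**Step 3: Upper bound.** Let $L=\lambda n^{1/\beta}$ with $0<H_c\lambda^\beta<y$, and work on the event (4). The ranks $M<m\le\zeta n$ contribute to $Y_n$ at most
$$A\lambda^\beta M^{1-\beta}+A\int_0^\zeta\log^\beta(e/u)\,du .$$
This is below $\eta$ for large $M$ and small $\zeta$. For ranks above $\zeta n$, (4) bounds $n\varepsilon_{(m)}^p/\sigma_c$ by a constant $Q$. These ranks contribute at most $Y_n^Q$.

Let $U$ be the union of the $M$ largest balls. It is determined by at most $2M$ sample points, namely the centers and their $k$-th neighbors. It contains at most $kM$ sample points. A union bound over all these indices gives
$$\mathbb P(u_c(U)>L/n)\le n^{O(1)}(1-L/n)^{n-(k+2)M}=e^{-(1+o(1))L}.$$
If $u_c(U)\le L/n$, then by (7) these $M$ balls contribute at most $(1+\eta)H_c\lambda^\beta$. Together with (6), this shows that, except with probability $e^{-(1+o(1))L}$,
$$Y_n\le a+2\eta+(1+\eta)H_c\lambda^\beta .$$
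The right side is below $a+y$ for small $\eta$.

**Step 4: Lower bound.** Now let $H_c\lambda^\beta>y$, and take the packing $B(y_i,r_i)$ from (8) with $v=L/n$. Let $E$ be the event that $|x_i-y_i|<\eta\min_jr_j$ for $i\le M$ and all other points avoid $U$. Then
$$\mathbb P(E)\ge n^{-O(1)}(1-L/n)^n=e^{-(1+o(1))L}.$$
On $E$, for $i\le M$, a point $x_j$ can lie in $B(x_i,(1-2\eta)r_i)$ only if $j\le M$ and $y_j\in B(y_i,r_i)$. There are at most $k$ such indices, including $i$. Thus $\varepsilon_i\ge(1-2\eta)r_i$, and
$$Y_n\ge Y_n^Q-MQ^\beta/n+(1-2\eta)^{\tau+1}H_c\lambda^\beta .$$
For small $\eta$ this exceeds $a+y$ outside the event in (6), whose probability is negligible compared with $\mathbb P(E)$.

Let $\lambda\to(y/H_c)^{1/\beta}$ in both bounds. The convergence is locally uniform because the probabilities are monotone in $y$ and the limit is continuous. ∎

### A.4 Proof of Proposition 1

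Put $s=k^\beta N^{1-\beta}$, so that $k\ell^\beta=sN^\beta$. Let $x_N=(\ell/N)^{(1+\beta)/2}$. Since $(\ell/N)^\beta=(k/N)^{\beta-1}$,
$$k/N\ll(\ell/N)^\beta\ll x_N\ll\ell/N.\tag{9}$$
Write $x=\min_c\pi_{t,c}$. If $x\le x_N$, some component is empty at the next step with probability at least $(1-x_N)^N=e^{-o(\ell)}$.

Suppose $x>x_N$. Let $c$ minimize $\pi_t$ and let $j\ne c$ maximize it. Since $Nx\to\infty$, with probability at least $1/2$ we have
$$Nx/2\le n_{t+1,c}\le2Nx,\qquad n_{t+1,j}\ge N/(2C).$$
Condition on such counts. By Lemma 1(b) with $L=1$, the internal weight of $\Sigma_j$ is at most $A_0s$ with probability at least $1/2$. The same bound then holds for $W_{t+1,j}$.

Independently, apply Lemma 1(c) in $\Sigma_c$ with $L=A_1x^{1-1/\beta}\ell$. Its conditions hold by (9), because
$$L\ge A_1k(N/k)^{2/\beta-1}\ge k,\qquad L/n_{t+1,c}\le2A_1(\ell/N)x_N^{-1/\beta}\to0 .$$
Thus, with probability at least $e^{-AL}$,
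$$W_{t+1,c}\ge k\Big(\frac L{2Nx}\Big)^\beta=\Big(\frac{A_1}2\Big)^\beta\frac sx .$$
Choose $A_1$ with $(A_1/2)^\beta\ge2A_0$. Then $\pi_{t+1,j}\le W_{t+1,j}/W_{t+1,c}\le x/2$. So the smallest weight fraction is at least halved with probability at least $\frac14\exp(-Ax^{1-1/\beta}\ell)$.

After at most $A\log(N/k)$ halvings it is at most $x_N$. The whole sequence, including the final loss, has probability at least
$$4^{-A\log(N/k)}\exp\Big(-A\ell\sum_{i\ge0}(2^{-i}\theta)^{1-1/\beta}-o(\ell)\Big).$$
Since $\log(N/k)=o(\ell)$, this is the claimed bound. ∎

### A.5 Proof of Theorem 1

**Lower bound.** Let $\alpha_t\in\Delta_\theta$ and $s=k^\beta N^{1-\beta}$. Lemma 1(a) with $\eta=1/2$ gives $W_{t,c}\ge bs\,\alpha_{t,c}^{1-\beta}$ for all $c$, except with probability $Ce^{-\theta N}$.

If $\beta\le1$, then (5) and Hölder's inequality give $\sum_cW_{t,c}\le As$. If $1<\beta<2$, Lemma 1(b) with $L=\theta^{1/\beta}\ell$ gives, except with probability $Ce^{-L}$,
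$$W_{t,c}\le As\big(\alpha_{t,c}^{1-\beta}+\theta\alpha_{t,c}^{-\beta}\big)\le2As\,\theta^{1-\beta}\quad\text{for all }c.$$
In both cases $\min_c\pi_{t,c}\ge b\,\theta^{|1-\beta|}$, with $b$ independent of $\theta$.

Since $|1-\beta|<1$, we can fix $\theta$ so small that this bound is at least $2\theta$ and $\alpha_0\in\Delta_\theta$. Chernoff's bound then gives $\alpha_{t+1}\in\Delta_\theta$, except with probability $Ce^{-\theta N/4}$. Each step therefore leaves $\Delta_\theta$ with probability at most $e^{-b'\ell}$. A union bound over $e^{b'\ell/2}$ steps finishes the argument.

**Upper bound.** Some component always has $\pi_{t,c}\le1/2$, and is lost with probability at least $2^{-N}$. Hence $\mathbb ET\le2^N$. For $1<\beta<2$, apply Proposition 1 with $\theta=1$ to successive blocks of $O(\log(N/k))$ steps to get $\mathbb ET\le e^{A\ell}$. Markov's inequality completes the proof. ∎

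### A.6 Proof of Theorem 2

Let $Y_{t,c}$ be the variable of Lemma 2 for component $c$ at time $t$. While $\alpha_t$ stays in a fixed $\Delta_\theta$, the following hold for each fixed $\eta>0$, except with conditional probability $e^{-bN}$:
$$\pi_{t,c}\propto\sigma_c^\beta\alpha_{t,c}^{1-\beta}Y_{t,c},\qquad \min_cY_{t,c}\ge a-\eta,\qquad\|\alpha_{t+1}-\pi_t\|_\infty\le\eta.\tag{10}$$
These follow from the agreement of true and internal radii, Lemma 2, and Hoeffding's inequality, respectively. For each fixed $u>0$, Lemma 2 also gives, uniformly on $\Delta_\theta$,
$$\mathbb P\big(Y_{t,c}>a+H_cu^\beta/\alpha_{t,c}\ \big|\ \text{past},\,n_t\big)=\exp\big(-(u+o(1))N^{1/\beta}\big).\tag{11}$$
The errors $e^{-bN}$ are negligible on this scale.

**Step 1: Upper bound.** Fix a control $\lambda$. The conditional probability that $Y_{t,c}$ lies within $\eta$ of $a+H_c\lambda_c^\beta/\alpha_{t,c}$ is at least $\exp(-(\lambda_c+o(1))N^{1/\beta})$. For $\lambda_c>0$, subtract two tail probabilities in Lemma 2. For $\lambda_c=0$, use $Y_n\to a$ in probability.

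Now use independence across components, (10), and continuity of $\Phi$. For any fixed finite control sequence of cost $v$, both $\pi_t$ and $\alpha_{t+1}$ follow the controlled orbit, to any fixed accuracy, with probability at least $\exp(-(v+o(1))N^{1/\beta})$. This is uniform over starting points in a fixed $\Delta_\theta$.

Fix a small $\theta$ and $v>\mathcal I_\theta$. Choose a sequence of cost at most $v$ that leads from $\alpha^*$ out of $\Delta_\theta$. By continuity, it does the same from a neighborhood of $\alpha^*$. Prefix it with sufficiently many zero controls. Since these contract $R$, the new sequence takes every point of $\Delta_\theta$ to a point outside $\Delta_\theta$, with a uniform margin.

Hence, from any history, $\pi$ is outside $\Delta_\theta$ within a bounded number of steps with probability at least $\exp(-(v+o(1))N^{1/\beta})$. Follow this by Proposition 1, and repeat in blocks of $O(\log N)$ steps. This gives
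$$\limsup_N N^{-1/\beta}\log\mathbb ET\le\mathcal I_\theta+A\theta^{1-1/\beta}.$$
Letting $\theta\to0$ bounds the left side by $\mathcal I$.

**Step 2: Every exit is expensive.** Fix a small $\theta$ and $v<\mathcal I_{2\theta}$. We claim that there are $J$ and $\eta>0$ for which no sequence satisfies all of
$$\alpha_0,\dots,\alpha_{J-1}\in\Delta_\theta,\quad\alpha_J\notin\Delta_\theta,\quad\|\alpha_{t+1}-\Phi(\alpha_t,\lambda_t)\|_\infty\le\eta\ \ (t<J),\quad\sum_{t<J}|\lambda_t|\le v .$$

Suppose otherwise. For each $J$, let $\eta\to0$ and use compactness. This gives an exact controlled orbit of cost at most $v$, with $\alpha_0,\dots,\alpha_{J-1}\in\Delta_\theta$ and $\alpha_J\notin\Delta_{2\theta}$. From (3) and $\log(1+u^\beta)\le\beta u$,
$$R(\alpha_{t+1})\le(\beta-1)R(\alpha_t)+A_\theta|\lambda_t| .$$
Thus $\sum_{t<J}R(\alpha_t)$ is bounded independently of $J$. For large $J$, some $\alpha_t$ is as close to $\alpha^*$ as we like.

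That point can be reached from $\alpha^*$ in one step. Take $H_c\lambda_c^\beta=a(q\alpha_{t,c}-\alpha_c^*)$ with $q=\max_c\alpha_c^*/\alpha_{t,c}$. The cost of this step tends to zero as $\alpha_t\to\alpha^*$. We can therefore leave $\Delta_{2\theta}$ from $\alpha^*$ at cost below $\mathcal I_{2\theta}$, a contradiction.

**Step 3: Lower bound.** Take $\theta$ so small that the mean-field orbits of the starting points stay in $\Delta_{2\theta}$. This is possible because $R$ decreases along them. Take $v,J,\eta$ from Step 2, and define the realized controls
$$\lambda_{t,c}=\big(\alpha_{t,c}(Y_{t,c}-a)_+/H_c\big)^{1/\beta}$$
when $\alpha_t\in\Delta_\theta$, and $\lambda_{t,c}=0$ otherwise. By (10) with a smaller tolerance, a step from $\Delta_\theta$ satisfies $\|\alpha_{t+1}-\Phi(\alpha_t,\lambda_t)\|_\infty\le\eta$, except with probability $e^{-bN}$.

Reveal the $JC$ control entries in a window of $J$ steps one at a time. By (11), each exceeds a fixed $u$ with conditional probability at most $\exp(-(u-o(1))N^{1/\beta})$. Truncate the entries at $v$, round them down to an arbitrarily fine finite grid, and take a union bound. Their sum exceeds $v$ with probability at most $\exp(-(v-o(1))N^{1/\beta})$.

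By Step 2, the same bound holds, uniformly in $t\ge J$, for the probability that the first exit from $\Delta_\theta$ occurs at time $t$. An exit before time $J$ has probability $o(1)$, since over a bounded horizon the process follows its mean-field orbit. Hence $\mathbb P(T\le\exp(v'N^{1/\beta}))\to0$ for every $v'<v$.

Let $v\uparrow\mathcal I_{2\theta}$ and $\theta\downarrow0$. With Step 1 and Markov's inequality, this proves both limits. Theorem 1 then implies $0<\mathcal I<\infty$. ∎

### A.7 Proof of Theorem 3

> **Lemma 4 (Moments).** For fixed $k$, any $\tau>0$ and $\nu=u_c$, the mean $m_c(n)=\mathbb E\bar W$ extends smoothly to large real $n$, with
> $$m_c(n)\sim a\sigma_c^\beta n^{1-\beta},\qquad \frac{n\,m_c'(n)}{m_c(n)}\to1-\beta .$$
> Moreover, $\operatorname{Var}\bar W\le A\,m_c(n)^2/n$.

*Proof.* Let $q_x$ be the quantile function of $|X-x|$ for $X\sim u_c$, and put $G(v)=\int q_x(v)^\tau u_c(dx)$. By (1) and dominated convergence, $G(v)\le Av^\beta$ and $G(v)\sim(\sigma_cv/V_p)^\beta$ as $v\to0$. The $k$-th smallest of $n-1$ uniform variables is $\mathrm{Beta}(k,n-k)$, so
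$$m_c(n)=\frac{n(n-1)\cdots(n-k)}{(k-1)!}\int_0^1G(v)\,v^{k-1}(1-v)^{n-k-1}\,dv .$$
Substitute $v=w/n$ in the integral and in its derivative with respect to $n$. Dominated convergence gives the first limit, and $nm_c'/m_c\to(k+1)-(k+\beta)$.

Let $\tilde\varepsilon_i$ be the radii of the sample without $x_n$. Adding $x_n$ changes $\bar W$ by at most
$$\varepsilon_n^\tau+\sum_{i<n}\tilde\varepsilon_i^{\,\tau}\,\mathbf 1\{x_n\in B(x_i,\tilde\varepsilon_i)\}.$$
At most $Dk+1$ terms are nonzero. By (1), the second moment of this change is at most $A(\mathbb E\varepsilon_n^{2\tau}+n\,\mathbb E\tilde\varepsilon_1^{\,2\tau+p})$. This is $O(n^{-2\beta})$, by the first limit applied to the exponents $2\tau$ and $2\tau+p$. The Efron–Stein inequality gives $\operatorname{Var}\bar W\le An^{1-2\beta}$. ∎

**Step 1: The last iteration.** Put $\kappa=(\beta-2)/(4\beta)$, and let $S\le T$ be the first time that some count is below $N^\kappa$. Suppose $1\le n_{S,c}<N^\kappa$. With probability $1-O(N^{-\kappa})$, a given particle of $\Sigma_c$ has no neighbor within distance $N^{-2\kappa/p}$. Then $W_{S,c}\ge N^{-2\kappa\beta}$.

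The most populated component $j$ has $W_{S,j}=O_{\mathbb P}(N^{1-\beta})$. Thus $N\pi_{S,j}=O_{\mathbb P}(N^{(2-\beta)/2})\to0$, and $T\le S+1$ with probability tending to one.

**Step 2: Growth of a macroscopic imbalance.** Fix a small $\eta'>0$ and let $t<S$. By Lemma 4 and Chebyshev's inequality, the following hold for all $c$, with conditional probability $1-O(N^{-\kappa})$:
$$\Big|\frac{W_{t,c}}{a\sigma_c^\beta n_{t,c}^{-\gamma}}-1\Big|\le\eta',\qquad|n_{t+1,c}-N\pi_{t,c}|\le\eta'\max(N\pi_{t,c},N^\kappa).$$
With high probability they hold for all $t<\min(S,\log N)$.

If $t+1<S$, they imply $|R(\alpha_{t+1})-\gamma R(\alpha_t)|\le A\eta'$. Choose $\eta'$ with $A\eta'\le(\gamma-1)R(\alpha_0)/2$. Then
$$\tfrac12\gamma^tR(\alpha_0)\le R(\alpha_t)\le\tfrac32\gamma^tR(\alpha_0)\qquad(t<\min(S,\log N)).$$

Note that $R(\alpha)=\log(1/\min_c\alpha_c)+O(1)$. Hence $R(\alpha_t)\le\log N+O(1)$ for $t<S$, which forces $\gamma^SR(\alpha_0)=O(\log N)$.

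Conversely, in case (i) we have $S\ge1$ and $N\min_c\pi_{S-1,c}\le2N^\kappa$. This gives $\gamma R(\alpha_{S-1})\ge(1-\kappa)\log N-O(1)$. Therefore $\gamma^S\asymp\log N$, and Step 1 proves (i).

The upper bound also shows that $T=O(\log\log N)$ with high probability, uniformly over starts with $R(\alpha_0)\ge1$.

**Step 3: Escape from equilibrium.** Regard $z=(\log(\alpha_c/\alpha_c^*))_c$ as a vector modulo constants, with norm $\|z\|=R(\alpha)$. Define
$$F_N(z)=\big(\log(m_c(N\alpha_c)/\alpha_c^*)\big)_c .$$
By Lemma 4, $F_N(z)=-\gamma z+G_N(z)$, where $G_N\to0$ in $C^1$ on the unit ball. The contraction $G_N/(1+\gamma)$ has a fixed point $z_N^*\to0$, which is also fixed by $F_N$. Uniformly on the unit ball,
$$\|F_N(z)-z_N^*\|=(\gamma+o(1))\|z-z_N^*\| .$$
For $\|z_t\|\le1$ and $0<u\le1$, Chebyshev's inequality for the weights and the multinomial counts gives
$$\mathbb P\big(\|z_{t+1}-F_N(z_t)\|>u\ \big|\ z_t\big)\le A/(Nu^2).\tag{12}$$

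Let $\rho_t=\sqrt N\|z_t-z_N^*\|$. Fix a small $\eta>0$ with $\gamma-2\eta>1$, and a large $Q$.

The event $\rho_{t+1}<Q$ confines $n_{t+1,1}$ to an interval of length $O(Q\sqrt N)$. Given $\pi_t$, this count is binomial. When $\|z_t\|\le1$, its variance is of order $N$ with high probability. By the central limit theorem, it misses the interval with probability bounded below in terms of $Q$. So $\rho_t\ge Q$ occurs after $O_{\mathbb P}(1)$ steps.

From then on, apply (12) with $u=\eta\rho_t/\sqrt N$. The inequality $\rho_{t+1}\ge(\gamma-2\eta)\rho_t$ fails with probability at most $A/(\eta\rho_t)^2$. Along geometric growth, these probabilities sum to at most $A_\eta/Q^2$. Outside that event, the process leaves the unit ball within
$$\frac{\log N}{2\log(\gamma-2\eta)}+O(1)$$
steps. Step 2 adds $O(\log\log N)$. Letting $Q\to\infty$ and then $\eta\to0$ proves the upper bound in (ii).

For equality, round the counts corresponding to $z_N^*$ to integers, so that $\rho_0\le1$. Apply (12) with $u=\eta Q(\gamma+2\eta)^t/\sqrt N$. Except with probability $A_\eta/Q^2$, induction gives $\rho_t\le Q(\gamma+2\eta)^t$ for as long as this bound is at most $\sqrt N/2$. No component is lost during that time. Again let $Q\to\infty$ and $\eta\to0$. ∎

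### A.8 Proof of Proposition 2

Divide all weights by $(2\bar\varepsilon)^\tau$. Each is then at most $1$, and at least half are at most $2^{-\tau}$. Their sum is at most $(1-3\eta)N$, where $\eta=(1-2^{-\tau})/6$. By (5), $\bar\varepsilon^{\,p}\le Ak/N$.

Let $\alpha_t\in\Delta_\theta$, and apply Lemma 1(a) with this $\eta$. Except with probability $Ce^{-\theta N}$, a fraction at least $1-\eta$ of the particles in each $\Sigma_c$ have weight at least $\min\{1,(\theta_0/\alpha_{t,c})^\beta\}$. Here $\theta_0\in(0,1)$ is a constant independent of $\theta$.

If $\alpha_{t,c}\le\theta_0$, then
$$\pi_{t,c}\ge\frac{1-\eta}{1-3\eta}\,\alpha_{t,c}\ge(1+2\eta)\theta .$$
If $\alpha_{t,c}>\theta_0$, then $\pi_{t,c}\ge\theta_0^{1+\beta}$, which is also at least $(1+2\eta)\theta$ for small $\theta$.

Fix such a $\theta$ with $\alpha_0\in\Delta_\theta$. By Chernoff's bound, each step leaves $\Delta_\theta$ with probability at most $e^{-bN}$. A union bound over $e^{bN/2}$ steps completes the proof. ∎
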